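# Optimal Error Exponents for Adaptive Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee and Schapire showed that when a combination of weak classifiers separates $k$-class data with margin $\gamma$, AdaBoost.MM has training error at most $(k-1)(1-\gamma^2)^{T/2}$ after $T$ rounds. We give a parameter-free algorithm, making one call to the weak learner per round, that replaces $\sqrt{1-\gamma^2}$ by $1-\rho$ at the cost of polylogarithmically many extra rounds. Here $\rho$ is a Hellinger-type margin, which is never worse and can be of order $\gamma$ instead of $\gamma^2$. We prove that the new exponent is optimal for every finite set of rational vote distributions, even for randomized boosters with arbitrary aggregation rules and an exact weak learner. AdaBoost.MM attains it only when some example of least margin has its votes confined to two labels.

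**Keywords:** multiclass, boosting, weak learning condition, error exponent

## 1. Introduction

A multiclass problem is boostable when some weighted vote of weak classifiers labels every training example correctly. Such a vote assigns each example a distribution over labels, and the matrix of these distributions is called a baseline. Mukherjee and Schapire (2011) found near-optimal strategies for a booster that is told the baseline. As it is rarely known, they also derived an adaptive algorithm, AdaBoost.MM, whose guarantee depends only on the margin $\gamma$ of the vote.

With two labels the margin determines the distribution of votes. With more labels it does not. A true label that leads by 2% to 1% is much easier to identify than one that leads by 50.5% to 49.5%, although the margins are equal. A booster that knows the baseline can exploit the difference. In this paper we determine how much of this advantage is available to a booster that does not.

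The answer is given by a quantity $\rho$ that we call the mixed Hellinger edge. Our algorithm reduces the error by a factor of essentially $1-\rho$ per round, without knowing $\rho$, $\gamma$ or the horizon. For instance, suppose the true label always gets twice the votes of any other label. Then error $\varepsilon$ is reached in $O(\gamma^{-1}\ln(k/\varepsilon))$ rounds, whereas AdaBoost.MM can require $\Omega(\gamma^{-2}\ln(1/\varepsilon))$.

We then show that no booster has a better exponent, even one that is told which vote distributions occur. The same argument gives the exact exponent of AdaBoost.MM, and shows that no choice of step sizes can improve it. It also gives the price of not knowing the baseline. If an informed booster needs $N$ rounds per constant-factor reduction in error, then an uninformed one needs order $N^{3/2}$ in the worst case, and AdaBoost.MM can need order $N^2$.

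Our results concern training error. The exponent cannot be improved as a function of $\gamma$ alone, because binary problems are a special case, and for $k=2$ we gain nothing.

**Previous work.** Freund (1995) found the optimal rate for binary boosting, and AdaBoost attains its exponent adaptively (Freund and Schapire, 1997). The closest work to ours is Mukherjee and Schapire (2011), whose framework we use. Our cost matrices are their exponential-loss matrices, taken before the step size is sent to zero. For a known baseline, optimizing the step in their Theorem 13 gives the factor $1-\rho$. The expression $\sqrt p-\sqrt q$ also appears in boosting with abstaining hypotheses (Schapire and Singer, 1999; Cohen and Singer, 1999). There the weak learner is asked to optimize this nonlinear criterion, while ours need only compete on a linear cost.

Jung, Goetz and Tewari (2017) obtained the bound $(k-1)e^{-T\gamma^2/2}$ online, with a lower bound that differs by polynomial factors in $k$. Brukhim et al. (2021) studied how the resources of booster and weak learner depend on $k$. Brukhim et al. (2023) used $\tilde O(\gamma^{-3})$ calls for any $k$, under a different condition. Bressan et al. (2024) characterized boostability for general costs. Bressan et al. (2026) search for an unknown cost vector by bisection, attempting a run of binary boosting at each trial. We also search for a cost ratio, but within a single run and with additive overhead. Our search resembles posted-price learning (Kleinberg and Leighton, 2003), and it uses observed edges as upper estimates, as do Rätsch and Warmuth (2005).

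Our lower bound uses Freund's independent noisy classifiers. It also uses the device of revealing one random object per query, familiar from convex optimization (Nemirovski, 1994) and parallel boosting (Karbasi and Larsen, 2023; Lyu, Wu and Yang, 2024).

## 2. Framework

The training set is $(x_1,y_1),\dots,(x_m,y_m)$, with labels in $[k]=\{1,\dots,k\}$. For a classifier $h$, let $\mathbf 1_h$ be the $m\times k$ matrix with entries $\mathbb 1[h(x_i)=l]$. We write $\mathbf C\bullet\mathbf B$ for the entrywise inner product and $\mathbf B(i)$ for row $i$.

In round $t$, Booster sends a cost matrix $\mathbf C_t$, Weak-Learner returns a classifier $h_t$, and Booster gives it a weight $\alpha_t$. The scores are
$$f_t(i,l)=\sum_{s\le t}\alpha_s\mathbb 1[h_s(x_i)=l].$$
The final classifier predicts the label of highest score. In upper bounds, ties count as errors.

A *row* is a distribution $\mathbf b$ on $[k]$ whose first coordinate stands for the true label. Put
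$$p(\mathbf b)=b(1),\qquad q(\mathbf b)=\max_{l>1}b(l).$$
A *profile* $\mathcal P$ is a nonempty compact set of rows with $p(\mathbf b)>q(\mathbf b)$. We exclude the trivial profile $\{(1,0,\dots,0)\}$. A matrix $\mathbf B$ *follows* $\mathcal P$ if each $\mathbf B(i)$ becomes a member of $\mathcal P$ under some permutation of the labels taking $y_i$ to $1$. Weak-Learner *meets* $\mathcal P$ if, in every round,
$$\mathbf C_t\bullet\mathbf 1_{h_t}\le \mathbf C_t\bullet\mathbf B_t\quad\text{for some }\mathbf B_t\text{ following }\mathcal P.\tag{1}$$

Our algorithm always puts the least cost on the true label, so (1) covers three settings of Mukherjee and Schapire.

- Under a fixed edge-over-random condition, $\mathcal P$ is the set of rows of the baseline.
- Under the minimal condition, $\mathcal P$ consists of all rows with $p-q=\gamma$.
- An *exact* Weak-Learner returns a least-cost member of a space $\mathcal H$. It meets the profile of every separating convex combination $\sum_h\lambda(h)\mathbf 1_h$ at once, since a minimum is at most an average.

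The result we improve is their Theorem 25 (we use the numbering of the arXiv version). If Weak-Learner meets a profile all of whose rows have $p-q\ge\gamma$, then AdaBoost.MM has error at most
$$(k-1)(1-\gamma^2)^{T/2}.\tag{2}$$
With either of its step rules, AdaBoost.MM plays only matrices in the set $\mathcal C^{\rm MR}$ used by AdaBoost.MR. These have nonnegative entries on wrong labels, and their rows sum to zero.

## 3. Three measures of edge

Let $\mathcal Q\subset\mathbb R^2$ be the convex hull of the pairs $(p(\mathbf b),q(\mathbf b))$ for $\mathbf b\in\mathcal P$. Define the *margin*, the *Hellinger edge* and the *mixed Hellinger edge* by
$$\gamma=\min_{\mathbf b\in\mathcal P}\big(p(\mathbf b)-q(\mathbf b)\big),\qquad
\sigma=\min_{\mathbf b\in\mathcal P}\Big(\sqrt{p(\mathbf b)}-\sqrt{q(\mathbf b)}\Big)^2,\qquad
\rho=\min_{(p,q)\in\mathcal Q}\big(\sqrt p-\sqrt q\big)^2 .$$
All three lie in $(0,1)$. They will govern, respectively, AdaBoost.MM, a booster that knows the baseline, and the best booster that does not.

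**Lemma 1.** *For every profile:*

*(a) $1-\sqrt{1-\gamma^2}\le\rho\le\sigma$. The first inequality is an equality if and only if some row with $p-q=\gamma$ is supported on two labels.*

*(b) $\rho\ge\gamma\sqrt{\sigma/(2-\sigma)}$.*

*(c) $\rho\ge\gamma^2/(4\max_{\mathbf b}p(\mathbf b))$. If every row has $p\ge2q$, then $\rho\ge\gamma/6$.*

**Proof.** Let $(p,q)\in\mathcal Q$ and $x=(\sqrt p-\sqrt q)^2$. Since $p+q\le 1$, we have $(\sqrt p+\sqrt q)^2=2(p+q)-x\le2-x$. Therefore
$$\gamma^2\le(p-q)^2=x(\sqrt p+\sqrt q)^2\le x(2-x).$$
This gives $x\ge1-\sqrt{1-\gamma^2}$, with equality exactly when $p-q=\gamma$ and $p+q=1$. A mixture has these two properties exactly when all its components do. The inequality $\rho\le\sigma$ is immediate, so (a) holds. Using $(\sqrt p+\sqrt q)^2\le4p$ instead gives the first part of (c).

Next write $x=(p-q)\,\theta(q/p)$, where $\theta(z)=(1-\sqrt z)/(1+\sqrt z)$ is decreasing. The ratio $q/p$ of a mixture is at most the largest ratio among its components. Hence
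$$\rho\ge\gamma\min_{\mathbf b\in\mathcal P}\theta\big(q(\mathbf b)/p(\mathbf b)\big).$$
For a row of $\mathcal P$ we have $\theta(q/p)=\sqrt x/(\sqrt p+\sqrt q)\ge\sqrt{x/(2-x)}$ and $x\ge\sigma$, which proves (b). Finally, $\theta(1/2)>1/6$. ∎

The algorithm will use $\rho$ only through a supporting line of $\mathcal Q$.

**Lemma 2.** *Let $\mathcal Q$ be any compact convex set of pairs with $0\le q<p\le1$. Suppose $(\sqrt p-\sqrt q)^2$ attains its minimum $\rho$ on $\mathcal Q$ at $(p^*,q^*)$, with $q^*>0$. Then there is $u^*\in[\rho,1)$ such that*
$$p-\frac{q}{1-u}\ge\frac{\rho}{u^*}\qquad\text{for all }(p,q)\in\mathcal Q\text{ and }0<u\le u^*.$$

**Proof.** Let $u^*=1-\sqrt{q^*/p^*}$. The gradient of $p+q-2\sqrt{pq}$ at $(p^*,q^*)$ is $(u^*,-u^*/(1-u^*))$. Since $\mathcal Q$ is convex, the linear function $u^*\big(p-q/(1-u^*)\big)$ is also minimized on $\mathcal Q$ at $(p^*,q^*)$. Its value there is $\rho$. This proves the inequality for $u=u^*$, and decreasing $u$ cannot decrease the left side. As $p\le1$, we also get $\rho\le u^*$. ∎

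For a profile, $q^*>0$ always holds. Otherwise every row in the minimizing mixture would be $(1,0,\dots,0)$, giving $\rho=1$.

## 4. The adaptive algorithm

Each round is controlled by one number $u_t\in(0,1)$, which we call the *tilt*. We first describe a round with a given tilt, and then show how to choose the tilts.

**Choosing the cost matrix and weight.** Fix $K\ge1$ and define
$$\Phi_t(i)=e^{-f_t(i,y_i)}\Big(K+\sum_{l\ne y_i}\big(e^{f_t(i,l)}-1\big)\Big),\qquad Z_t=\sum_{i=1}^m\Phi_t(i).$$
The default is $K=k-1$, for which $\Phi_t(i)$ is the usual exponential loss. Booster plays
$$C_t(i,l)=\begin{cases}-\Phi_{t-1}(i)&\text{if }l=y_i,\\[2pt] e^{f_{t-1}(i,l)-f_{t-1}(i,y_i)}/(1-u_t)&\text{if }l\ne y_i.\end{cases}\tag{3}$$
The matrix of AdaBoost.MM is the case $K=k-1$, $u_t=0$. Define the *tilted edge* and the *gain* of the returned classifier by
$$\delta_t=-\frac{\mathbf C_t\bullet\mathbf 1_{h_t}}{Z_{t-1}},\qquad g_t=u_t\max\{\delta_t,0\}.\tag{4}$$
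The weight is $\alpha_t=-\ln(1-u_t)$ if $\delta_t>0$, and $\alpha_t=0$ otherwise.

**Lemma 3.** *The error after $T$ rounds is at most $K\prod_{t\le T}(1-g_t)$.*

**Proof.** Suppose $\delta_t>0$. A vote for $y_i$ multiplies $\Phi_{t-1}(i)$ by $1-u_t$. A vote for $l\neq y_i$ adds $e^{f_{t-1}(i,l)-f_{t-1}(i,y_i)}u_t/(1-u_t)$. In both cases the change is $u_tC_t(i,h_t(x_i))$, so $Z_t=(1-g_t)Z_{t-1}$. This identity is trivial when $\delta_t\le0$.

Scores are nonnegative and $K\ge1$, so every misclassified example has $\Phi_T(i)\ge1$. Finally, $Z_0=Km$. ∎

**Lemma 4.** *Suppose $K=k-1$ and Weak-Learner meets $\mathcal P$. With $u^*$ as in Lemma 2, every round satisfies*
$$u_t\le u^*\ \Longrightarrow\ \delta_t\ge\rho/u^*.\tag{5}$$

**Proof.** Let $(p,q)\in\mathcal Q$ be the pair belonging to $\mathbf B_t(i)$. Then
$$\sum_{l\ne y_i}B_t(i,l)\,e^{f_{t-1}(i,l)-f_{t-1}(i,y_i)}\le q\,\Phi_{t-1}(i).\tag{6}$$
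Hence $\langle\mathbf C_t(i),\mathbf B_t(i)\rangle\le-\big(p-q/(1-u_t)\big)\Phi_{t-1}(i)$. Apply Lemma 2, sum over $i$, and use (1). ∎

**Adaptively choosing the tilt.** Playing $u^*$ would gain at least $\rho$ in every round, but $u^*$ is unknown. A tilt that is too small by a constant factor can lose a constant factor in the exponent. A tilt that is too large carries no guarantee, yet it may succeed for a long time before failing. So success never certifies a tilt, and bisection does not apply directly.

Our algorithm keeps an upper bound $V$ on $\rho$ and aims for a gain $v$ slightly below $V$. It raises the tilt when the gain falls short. When no tilt below $1$ would reach the target with the observed edge, it lowers $V$ and restarts the search. Restarts do not discard any classifiers.

> **Algorithm TiltBoost**
>
> Set $f_0=0$, $V=1$, $u=1/2$ and $S=0$. For $t=1,2,\dots$:
>
> 1. Let $c=\ln(2e/V)$ and $\beta=\min\{1/2,\ cV/S\}$, with $\beta=1/2$ if $S=0$. Let $v=(1-\beta)V$.
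> 2. Play (3) with $u_t=u$, and receive $h_t$. Compute $\delta_t$, $g_t$ and $\alpha_t$, update the scores, and add $g_t$ to $S$.
> 3. If $\delta_t>v$, set $u\leftarrow\max\{u,\ v/\delta_t\}$. Otherwise *restart*: set $V\leftarrow v$ and $u\leftarrow v/2$.

The tilt always lies in $(0,1)$, and each round takes $O(mk)$ arithmetic operations besides the call to Weak-Learner. Define
$$R(\rho,T)=2L(L+\ln T),\qquad\text{where } L=2+\log_2(1/\rho).$$

**Lemma 5.** *Let $0<\rho\le u^*<1$. For any sequence of tilted edges satisfying (5),*
$$\sum_{t\le T}g_t\ge\rho\,\big(T-R(\rho,T)\big).$$

**Proof.** Write $V_t,c_t,\beta_t,v_t$ for the values in step 1 of round $t$, and let $S_t=\sum_{s\le t}g_s$. The restarts divide the rounds into *sweeps*, each ending with its restart round, except that the last may be unfinished. Within a sweep, $V_t$ and $c_t$ are constant, while $u_t$ and $v_t$ are nondecreasing.

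*Step (i): $V_t>\rho$ for all $t$.* This holds initially. Suppose a restart occurs in round $t$ with $v_t\le\rho$. Then all targets in this sweep are at most $\rho$. The first tilt of the sweep is $V_t/2\le v_t\le u^*$. Whenever $u_s\le u^*$ in the sweep, (5) gives $v_s/\delta_s\le u^*$. By induction $u_t\le u^*$. But then $\delta_t\ge\rho/u^*>v_t$, so no restart occurs, a contradiction.

It follows that $c_t\le\ln(2e/\rho)\le L$.

*Step (ii): the shortfall of a sweep is at most $c_t$.* Give round $t$ the charge $\chi_t=1$ if it restarts, and $\chi_t=\ln(u_{t+1}/u_t)$ otherwise. Then
$$g_t/V_t\ge1-\beta_t-\chi_t.\tag{7}$$
For a restart this holds because $g_t\ge0$. Otherwise $\delta_t\ge v_t/u_{t+1}$, so $g_t/V_t\ge(1-\beta_t)e^{-\chi_t}$, which implies (7). Within a sweep the tilt starts at $V_t/2$ and stays below $1$. The charges of the sweep therefore total at most $\ln(2/V_t)+1=c_t$.

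*Step (iii): most sweeps are refunded.* Let $\tau_t=S_t/V_{t+1}$ be the total gain in units of the current upper bound. In a round without a restart, $\tau_t=\tau_{t-1}+g_t/V_t$. In a restart round,
$$\tau_t=\frac{\tau_{t-1}+g_t/V_t}{1-\beta_t}\ge\tau_{t-1}+\frac{g_t}{V_t}+\beta_t\tau_{t-1}.$$
If $\beta_t<1/2$, the last term equals $c_t$, and it cancels all charges of the sweep just ended. If $\beta_t=1/2$, the restart halves $V$. By Step (i), this happens at most $L-2$ times.

Counting the unfinished sweep, at most $L-1$ sweeps are unrefunded at any time. With $A=L(L-1)$, summing (7) gives
$$\tau_t\ge t-\sum_{s\le t}\beta_s-A\ge \frac t2-A\qquad\text{for all }t.\tag{8}$$

*Step (iv): summing the $\beta_t$.* The first $\lceil2A\rceil+2$ rounds contribute at most $A+3/2$. If $t=\lceil 2A\rceil+1+j$ with $j\ge2$, then (8) gives $\tau_{t-1}\ge j/2$, so $\beta_t\le c_t/\tau_{t-1}\le2L/j$. Hence $\sum_{t\le T}\beta_t\le A+3/2+2L\ln T$. Substituting in (8),
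$$\tau_T\ge T-2A-\tfrac32-2L\ln T\ge T-R(\rho,T).$$
By Step (i), $S_T=V_{T+1}\tau_T\ge\rho\,\tau_T$. ∎

These lemmas yield our main upper bound.

**Theorem 6.** *Suppose Weak-Learner meets a profile with mixed Hellinger edge $\rho$. For every $T$, TiltBoost with $K=k-1$ has training error at most*
$$(k-1)\Big(1-\rho+\frac{\rho R(\rho,T)}{T}\Big)^T\ \le\ (k-1)\,e^{-\rho\,(T-R(\rho,T))}.\tag{9}$$
*If instead it is run for $T\ge2/\sqrt\rho$ rounds with $K=T^2$, then for any number of labels its error is at most*
$$e^2\,T^2\,e^{-\rho\,(T-R(\rho/4,T))}.\tag{10}$$

**Proof.** Bound (9) follows from Lemmas 3, 4 and 5, since $\prod_t(1-g_t)\le(1-S_T/T)^T$.

For (10), write $f=f_{t-1}$. Scores are nonnegative, so
$$\sum_{l\ne y_i}B_t(i,l)\,e^{f(i,l)}\le1+q\sum_{l\ne y_i}\big(e^{f(i,l)}-1\big).$$
Thus (6) holds with $q+1/K$ in place of $q$. On the shifted set $\mathcal Q'=\mathcal Q+(0,1/K)$ we have $q>0$ and $\sqrt p-\sqrt q\ge\sqrt\rho-1/T>0$. The minimum $\rho'$ of $(\sqrt p-\sqrt q)^2$ on $\mathcal Q'$ therefore satisfies
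$$\max\{\rho/4,\ \rho-2/T\}\le\rho'\le\rho .$$
Applying Lemma 2 to $\mathcal Q'$ in the proof of Lemma 4 gives (5) for $\rho'$. By Lemma 5,
$$S_T\ge\rho'\big(T-R(\rho',T)\big)\ge\rho T-2-\rho R(\rho/4,T).$$
Lemma 3 completes the proof. ∎

By Lemma 1(a), the base $1-\rho$ in (9) is at most the base $\sqrt{1-\gamma^2}$ in (2). With an exact Weak-Learner, the theorem holds for the best convex combination of $\mathcal H$, since the algorithm never refers to the profile.

## 5. Optimality of the adaptive algorithm

For the lower bounds we give Booster more power. It may be randomized, may know $\mathcal P$ and $T$, and may play arbitrary real cost matrices. Its output may be $x\mapsto G(h_1(x),\dots,h_T(x))$ for any function $G:[k]^T\to[k]$ chosen at the end. It sees the labeled sample, and it learns about $\mathcal H$ only through the classifiers returned.

An *instance* consists of a labeled sample, a finite space $\mathcal H$ fixed before play, and an exact Weak-Learner that breaks ties by a fixed order. It *realizes* $\mathcal P$ if some convex combination of the matrices $\mathbf 1_h$, $h\in\mathcal H$, follows $\mathcal P$. We call a profile *rational* if it is finite and all its entries are multiples of $1/M$ for some integer $M$.

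For a row $\mathbf d$, let $\mathbf d^y$ be $\mathbf d$ with coordinates $1$ and $y$ exchanged. Suppose $y$ is uniform on $[a]$, where $2\le a\le k$. Let $E(\mathbf d,a,T)$ be the least probability of error in guessing $y$ from $T$ independent draws from $\mathbf d^y$. The next lemma, proved in the appendix, reduces boosting to this guessing problem.

**Lemma 7.** *Let $\mathcal P$ be rational. Let $\bar{\mathbf b}$ be a convex combination of rows of $\mathcal P$, each with its wrong labels arranged in any order. Fix $T$, $a$ and a Booster, and assume one of the following:*

*(A) $\mathbf d=\bar{\mathbf b}$.*

*(B) Booster plays only matrices in $\mathcal C^{\rm MR}$, $\bar{\mathbf b}$ is a single row with $\bar b(1)-\bar b(2)=\gamma$, and $\mathbf d=\big(\frac{1+\gamma}2,\frac{1-\gamma}2,0,\dots,0\big)$.*

*Then for every $m$ there is an instance with $m$ examples, realizing $\mathcal P$, on which Booster has error at least $E(\mathbf d,a,T)-\zeta_m$ with probability at least $1-1/m$. Here $\zeta_m$ does not depend on Booster, and tends to $0$ as $m\to\infty$. If $G$ is always a weighted plurality vote with a fixed tie rule, one may take*
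$$\zeta_m=O\bigg(\frac{T^2}{1-\gamma}\sqrt{\frac{\ln(mkMT)}{m}}\bigg).$$

For weighted votes, then, polynomially many examples suffice for the lower bounds below. Define
$$E_T(x)=\tfrac12(1-x)^T\exp\Big(-\sqrt{2Tx/(1-x)}\Big).$$

**Theorem 8.** *For every rational profile, every Booster, and all $T$ and $m$, there is an instance with $m$ examples realizing the profile on which the error is at least $E_T(\rho)-\zeta_m$ with probability at least $1-1/m$. If Booster plays only matrices in $\mathcal C^{\rm MR}$, the same holds with $1-\sqrt{1-\gamma^2}$ in place of $\rho$.*

**Proof.** Arrange every row so that $b(2)=q(\mathbf b)$. For the first claim, use case (A) of Lemma 7 with a mixture for which $(\bar b(1),\bar b(2))=(p^*,q^*)$. For the second, use case (B) with a row of least margin. In both cases take $a=2$, and put
$$p=d(1),\qquad q=d(2)>0,\qquad x=(\sqrt p-\sqrt q)^2.$$
Then $x$ equals $\rho$ in the first case and $1-\sqrt{1-\gamma^2}$ in the second. It remains to prove $E(\mathbf d,2,T)\ge E_T(x)$, which we do by the standard change of measure behind the bound of Chernoff (1952).

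Let $P_1,P_2$ be the laws of the $T$ draws under the two labels, and let $e^\eta=\sqrt{p/q}$. Let $W$ be the number of draws equal to $1$ minus the number equal to $2$. Then $\min\{P_1,P_2\}=\sqrt{P_1P_2}\,e^{-\eta|W|}$.

The measure $\nu=\sqrt{P_1P_2}/(1-x)^T$ is a product distribution, in which labels $1$ and $2$ each have probability $\sqrt{pq}/(1-x)$. So $\mathbb E_\nu W^2=2T\sqrt{pq}/(1-x)$. Also $x=4\sqrt{pq}\,\sinh^2(\eta/2)\ge\eta^2\sqrt{pq}$. By Jensen's inequality,
$$E(\mathbf d,2,T)=\tfrac12(1-x)^T\,\mathbb E_\nu e^{-\eta|W|}\ge\tfrac12(1-x)^Te^{-\eta\sqrt{\mathbb E_\nu W^2}}\ge E_T(x).\qquad∎$$

Let $e_T$ be the supremum of a Booster's expected error after $T$ rounds, over all instances realizing $\mathcal P$. Its *exponent* on $\mathcal P$ is $\limsup_T\frac1T\ln(1/e_T)$. Combining Theorems 6 and 8 with (2) and Lemma 1(a) gives the following.

**Corollary 9.** *On every rational profile, TiltBoost has exponent exactly $-\ln(1-\rho)$, and no Booster has a larger one. AdaBoost.MM has exponent exactly $-\frac12\ln(1-\gamma^2)$. This is strictly smaller unless some row of least margin is supported on two labels.*

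**Comparison with AdaBoost.MM.** Mukherjee and Schapire derive AdaBoost.MM as an optimal strategy by anticipating infinitesimal edges. Corollary 9 shows that this optimality does not carry over to the error exponent on a given profile.

Consider their $\gamma$-biased uniform row, with $q=(1-\gamma)/k$ and $p=q+\gamma$. Lemma 1(c) gives $\rho\ge\frac18\min\{\gamma,k\gamma^2\}$. At $\gamma=1/k$, TiltBoost reaches error $\varepsilon$ in $O(k\ln(k/\varepsilon))$ rounds. By Theorem 8, every Booster confined to $\mathcal C^{\rm MR}$ needs $\Omega(k^2\ln(1/\varepsilon))$ rounds on some instance, for $\varepsilon\le1/4$.

**Comparison with a known baseline.** Given $\mathbf B$, the OS strategy has error at most the average over $i$ of the probability that $y_i$ fails to win outright among $T$ independent draws from $\mathbf B(i)$ (Mukherjee and Schapire, 2011, Theorems 9 and 12). By the Chernoff bound this is at most $(k-1)(1-\sigma)^T$. So the price of not knowing the baseline is measured by the gap between $\rho$ and $\sigma$.

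**Theorem 10.** *Every profile satisfies $1/\rho\le N\sqrt{2\min\{N,k\}}$, where $N=1/\sigma$. Conversely, for all integers $k\ge4$ and $n\ge2$, there is a rational profile with $N=\Theta(n^2)$,*
$$1/\rho=\Theta\big(N\sqrt{\min\{N,k\}}\big)\qquad\text{and}\qquad1/\gamma^2=\Theta\big(N\min\{N,k\}\big).$$

**Proof.** Each row has $p\ge1/k$, so
$$p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)\ge\sqrt\sigma\,\max\{\sqrt\sigma,\,k^{-1/2}\}.$$
Substituting this bound on $\gamma$ in Lemma 1(b) proves the first claim.

For the converse, let $j=\min\{n,\lfloor\sqrt k\rfloor\}$ and take two rows. The first is the $1/(jn)$-biased uniform row on $j^2$ labels. It has $p\le2/j^2$, so its Hellinger edge is at least $1/(8n^2)$. The second is the two-label row with margin $1/n$, whose Hellinger edge lies in $[1/(2n^2),1/n^2]$. Thus $N=\Theta(n^2)$ and $\gamma=1/(jn)$.

The mixture with weight $1/j$ on the second row has $p-q\le2/(jn)$ and $p\ge1/(2j)$. Hence $\rho\le(p-q)^2/p\le8/(jn^2)$, which matches the first claim. ∎

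**The number of rounds.** The exponent describes the limit of small error. In the worst case over profiles with a given $\rho$, our bounds also match at every fixed accuracy.

**Theorem 11.** *Let $\rho_0,\varepsilon\in(0,1/4]$. The number of rounds necessary and sufficient to guarantee error at most $\varepsilon$, on all instances realizing a profile with $\rho\ge\rho_0$, is*
$$\Theta\Big(\frac1{\rho_0}\ln\frac{\min\{k,\,1/\rho_0\}}{\varepsilon}\Big).$$

**Proof.** Once $T$ exceeds a large absolute constant times $1/\rho_0$, we have $R(\rho,T)\le R(\rho/4,T)\le T/2$. Sufficiency then follows from (9) if $k\le1/\rho_0$, and from (10) otherwise.

For necessity, let $m\to\infty$ in the lower bounds. Take a rational two-label row with $\rho\in[\rho_0,2\rho_0]$. Theorem 8 gives $\varepsilon\ge\frac12\exp(-2\rho T-2\sqrt{\rho T})$, so $T=\Omega(\rho_0^{-1}\ln(1/\varepsilon))$.

Now let $a=\min\{k,\lfloor1/(8\rho_0)\rfloor\}$. If $a<4$, then $\min\{k,1/\rho_0\}<32$ and we are done. Otherwise let $\mathbf d$ be the $\gamma$-biased uniform row on $a$ labels, with $\gamma\le1/a$. By Lemma 1(c) it has $\rho\ge a\gamma^2/8$, which is at least $\rho_0$ when $\gamma=1/a$. By continuity we can choose a rational $\gamma\le 1/a$ with $\rho\in[\rho_0,2\rho_0]$.

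The relative entropy of $\mathbf d^y$ from the uniform distribution on $[a]$ is at most the $\chi^2$-divergence, which is at most $a\gamma^2\le16\rho_0$. Lemma 7(A) and Fano's inequality give
$$\frac14\ge E(\mathbf d,a,T)\ge1-\frac{16\rho_0T+\ln2}{\ln a}.$$
Hence $T\ge(\ln a)/(64\rho_0)$. The two lower bounds together prove the theorem. ∎

## 6. Conclusion

The mixed Hellinger edge determines the best error exponent of multiclass boosting when the baseline is unknown. A single efficient algorithm attains it by adjusting the ratio between the cost of a wrong vote and the reward for a correct one. The cost matrices of AdaBoost.MM fix this ratio at one, which can square the number of rounds.

We have not determined the least possible overhead $R$, or the exact subexponential factor for a given profile. Our guarantees also assume boostability, and extending them to noisy data remains open.

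## Appendix: Proof of Lemma 7

We draw a random instance on which the claim holds with probability at least $1-1/m$, over the instance and Booster's coins. A fixed instance then exists by averaging.

**The instance.** Take $m$ distinct examples with independent labels uniform on $[a]$. For each $i$, independently draw a hidden row $\mathbf b_i$ according to the weights defining $\bar{\mathbf b}$, and set $\mathbf B(i)=\mathbf b_i^{y_i}$.

Define *planted* classifiers $\pi_1,\dots,\pi_M$ as follows. Independently for each $i$, let $(\pi_1(x_i),\dots,\pi_M(x_i))$ be a uniformly random ordering of the list containing $MB(i,l)$ copies of each label $l$. The average of the $\mathbf 1_{\pi_j}$ is $\mathbf B$, which follows $\mathcal P$. Given only the labels, each $\pi_j$ has independent predictions with laws $\bar{\mathbf b}^{y_i}$.

Define *decoys* $\xi_1,\dots,\xi_T$ by drawing each $\xi_t(x_i)$ from $\mathbf d^{y_i}$, independently of everything else given the labels. Let
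$$\Delta=\sqrt{2m\ln(mkMT)},\qquad n=\lceil10\Delta/(1-\gamma)\rceil .$$
Let $\mathcal N_t$ be the set of all classifiers on the sample that differ from $\xi_t$ on at most $(T-t+1)n$ examples. The space is
$$\mathcal H=\mathcal N_1\cup\dots\cup\mathcal N_T\cup\{\pi_1,\dots,\pi_M\}.$$
Order its members by the first of these sets that contains them, and then lexicographically. This instance always realizes $\mathcal P$.

**Lemma 12.** *Fix the labels, an index $t$, and a cost matrix $\mathbf C$, which in case (B) lies in $\mathcal C^{\rm MR}$. Let $\mathcal N'$ be either $\mathcal N_s$ for a fixed $s>t$, or $\{\pi_j\}$ for a fixed $j$. With probability at least $1-2mk\,e^{-2\Delta^2/m}$,*
$$\min_{h\in\mathcal N_t}\mathbf C\bullet\mathbf 1_h\le\min_{h\in\mathcal N'}\mathbf C\bullet\mathbf 1_h .$$

**Proof.** Subtracting a constant from a row changes no comparison. So we work with the excess costs $r_i(l)=C(i,l)-\min_{l'}C(i,l')\ge0$.

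*Equal laws.* Suppose $\mathcal N'=\mathcal N_s$, or we are in case (A). Then $\mathcal N'$ is a Hamming ball whose center $\xi'$ has the same law as $\xi_t$. Its radius, possibly zero, is smaller than that of $\mathcal N_t$ by at least $n\ge2\Delta$.

For a classifier $\xi$, let $N_\xi(z)=|\{i:r_i(\xi(x_i))>z\}|$. The best classifier within distance $w$ of $\xi$ removes its $w$ largest excess costs, and so has total excess
$$\int_0^\infty\max\{N_\xi(z)-w,\ 0\}\,dz.\tag{11}$$
For each $z$, the counts $N_{\xi_t}(z)$ and $N_{\xi'}(z)$ are sums of $m$ independent indicators, and they have the same mean. They change only at the values $r_i(l)$, of which there are at most $mk$, including $0$. By Hoeffding's inequality and a union bound, with the stated probability $N_{\xi_t}(z)\le N_{\xi'}(z)+2\Delta$ for all $z\ge0$. The claim follows from (11).

*A planted classifier in case (B).* We may assume $n<m$, since otherwise $\mathcal N_t$ contains every classifier. Let $D_i=\sum_{l\ne y_i}C(i,l)$. Then $r_i(y_i)=0$, and $r_i(l)\in[D_i,2D_i]$ for $l\ne y_i$.

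The expected cost of a prediction drawn from $\mathbf b^{y_i}$ is
$$-\sum_{l\ne y_i}C(i,l)\big(b^{y_i}(y_i)-b^{y_i}(l)\big).$$
We have $d(1)-d(l)\ge\bar b(1)-\bar b(l)$ for all $l>1$. Indeed, for $l=2$ both sides equal $\gamma$, and for $l>2$ it suffices that $\bar b(1)\le(1+\gamma)/2$. Hence
$$\mathbb E\,r_i(\xi_t(x_i))\le\mu_i:=\mathbb E\,r_i(\pi_j(x_i)).$$

Let $I$ consist of $n$ examples with the largest $D_i$, and let $D=\min_{i\in I}D_i$. Outside $I$, all excess costs lie in $[0,2D]$. By Hoeffding's inequality, each of the following fails with probability at most $e^{-2\Delta^2/m}$:
$$\sum_{i\notin I}r_i(\xi_t(x_i))\le\sum_{i\notin I}\mu_i+2D\Delta,\qquad
\sum_{i\notin I}r_i(\pi_j(x_i))\ge\sum_{i\notin I}\mu_i-2D\Delta,$$
$$|\{i\in I:\pi_j(x_i)\ne y_i\}|\ge\frac{(1-\gamma)n}{2}-\Delta\ge4\Delta .$$
When all three hold, $\pi_j$ has excess at least $4D\Delta$ on $I$. Its total excess is then at least that of the classifier obtained by correcting $\xi_t$ on $I$, which belongs to $\mathcal N_t$. Since $3\le 2mk$, the lemma follows. ∎

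**One decoy is revealed per round.** Consider an auxiliary game in which Weak-Learner searches only $\mathcal N_1\cup\dots\cup\mathcal N_t$ in round $t$, using the same order. In this game $\mathbf C_t$ is determined by the labels, Booster's coins and $\xi_1,\dots,\xi_{t-1}$. Given these, the remaining decoys and the planted classifiers have the laws assumed in Lemma 12.

Apply Lemma 12 to $\mathbf C_t$, for all $t$, all $s>t$ and all $j$. The total failure probability is at most
$$T(T+M)\cdot2mk\,(mkMT)^{-4}\le\frac{4}{(mk)^3}\le\frac1{2m}.$$
Outside this event, in every round $t$ the least cost over $\mathcal H$ is attained in $\mathcal N_1\cup\dots\cup\mathcal N_t$. These sets come first in the order, so by induction on $t$ the true game coincides with the auxiliary one.

Each $h_t$ then differs from some decoy on at most $Tn$ examples. Outside at most $T^2n$ examples, Booster's output therefore equals $G'(\xi_1(x),\dots,\xi_T(x))$ for some $G':[k]^T\to[k]$. If $G$ is a weighted plurality vote, then so is $G'$.

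**No function of the decoys is accurate.** The vectors $(y_i,\xi_1(x_i),\dots,\xi_T(x_i))$ are independent and identically distributed. Each fixed $G'$ errs on such a vector with probability at least $E(\mathbf d,a,T)$. There are $k^{k^T}$ functions $G'$. By Hoeffding's inequality, with probability at least $1-1/(2m)$ all of them have sample error at least
$$E(\mathbf d,a,T)-\sqrt{\frac{k^T\ln k+\ln(2m)}{2m}}.$$

For weighted plurality votes the deviation is smaller. Their predictions on $m$ points are determined by the signs, in $\{-,0,+\}$, of $m\binom k2$ linear forms in the $T$ weights. There are at most $(mk^2)^T$ such sign patterns. The Vapnik–Chervonenkis inequality says that for a class of events with growth function $\Pi$, with probability $1-\delta$ all empirical frequencies are within $O\big(\sqrt{\ln(4\Pi(2m)/\delta)/m}\big)$ of their means (Vapnik and Chervonenkis, 1971). With $\delta=1/(2m)$, the deviation is $O\big(\sqrt{T\ln(mk)/m}\big)$.

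Taking $\zeta_m$ to be $T^2n/m$ plus the appropriate deviation proves Lemma 7. ∎
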